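# An Equation of States in High-Dimensional Singular Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe proved that, in a singular regression model of fixed dimension, the generalization error is determined by the training error and the posterior variance. We find the relation that replaces his when the number of parameters may be comparable to, or larger than, the sample size. The prior is arbitrary and the model need not contain the truth. We assume that the outputs at a fresh input are asymptotically Gaussian, which holds for classes of wide neural networks with all weights learned. One function, computed from the sample by a slight randomization of the posterior, converts empirical errors into true errors. Away from first-order phase transitions it gives the expected generalization error of the ordinary posterior. There, generalized cross-validation is an upper bound in expectation, and it is exact if and only if the posterior is replica symmetric. No formula in the expected training error and posterior variance alone holds for all models.

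## 1 Introduction

Let $X$ be a random vector in $\mathbb R^M$, let $S$ be an independent standard normal variable, and put $Y=r_0(X)+\sigma S$ with $\sigma>0$. We observe $n$ independent copies $(X_i,Y_i)$. A model is a measurable real function $r(x,w)$, where $w$ ranges over a Borel set $W\subset\mathbb R^d$ carrying a prior probability measure $\varphi$. Its true and empirical square losses are
$$L(w)=E_{X,Y}[(Y-r(X,w))^2],\qquad L_n(w)=\frac1n\sum_{i=1}^n(Y_i-r(X_i,w))^2 .$$
Put $H=nL_n/2$. For $\beta>0$, let $E_w$ be the expectation under the posterior, which is proportional to $e^{-\beta H(w)}\varphi(dw)$. The generalization error, the training error and the posterior variance are
$$G=\frac12E_{X,Y}[(Y-E_w[r(X,w)])^2],\qquad T=\frac1{2n}\sum_{i=1}^n(Y_i-E_w[r(X_i,w)])^2,$$
$$V=\sum_{i=1}^n\bigl(E_w[r(X_i,w)^2]-E_w[r(X_i,w)]^2\bigr).$$
For a fixed analytic model containing $r_0$, Watanabe [15] proved by resolution of singularities that
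$$E[G]=E\Bigl[\Bigl(1+\frac{2\beta V}{n}\Bigr)T\Bigr]+o(1/n).\tag{1}$$
This relation involves neither $r_0$, $\sigma$, $d$, nor the singularities of the model. Following [16], we call such a relation an equation of states.

In (1), $E[V]$ stays bounded, so the model hardly overfits. In a large model, $V$ can be of order $n$ and $G-T$ of order one. We ask whether a universal equation of states survives there. From now on, everything except $\beta$ and $\sigma$ may depend on $n$.

Since $\beta V$ is the divergence of the fitted values with respect to $(Y_i)$, the natural candidate is generalized cross-validation [6],
$$G\approx\frac{T}{(1-\beta V/n)^2},\tag{2}$$
whose linearization is (1). Bellec [3] proved the corresponding formula for least squares with a convex penalty and Gaussian inputs, in proportional dimension. Bayesian linear and generalized linear models in that regime are analysed in [2, 14], and free energy bounds for nonconvex single-layer networks are given in [4]. There are also mean-field predictions, for leave-one-out errors in [11] and for networks of extensive width in [1]. Leave-one-out cross-validation itself is always unbiased for sample size $n-1$, but it does not say how $G$ is related to $T$.

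To our knowledge, no equation of states has been proved in this regime for general priors and models. The difficulty is that the posterior may split into many distant clusters with random weights, which is called replica symmetry breaking. We show that (2) then fails, always in the same direction in expectation, and we prove the exact equation. The proof does not require the limit of the free energy to be known.

**Example.** Let $X$ be standard normal and
$$r(x,w)=\sum_{j=1}^Ja_j\sin(b_j\cdot x).$$
Let $W$ consist of the weights for which $|a|\le C$, $\max_j|a_j|\le C/\sqrt J$, and the matrix with rows $b_j$ has operator norm at most $C$. Let $r_0$ be such a network, possibly with $\tanh$ in place of $\sin$. This is a wide version of the singular model in [15]. It satisfies our basic assumptions whenever $J\to\infty$, for every prior on $W$ and every relation among $M$, $J$ and $n$.

## 2 Main Results

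Write $f(x,w)=r(x,w)-r_0(x)$ and $K(w)=E_X[f(X,w)^2]/2$. All statements may be read along a subsequence of sample sizes.

**Basic Assumptions.**

(A1) $E[r_0(X)^4]$ and $\sup_wE[r(X,w)^4]$ are bounded in $n$.

(A2) For each fixed $k$ and $t\in\mathbb R^k$, the variable $g=\sum_{a\le k}t_af(X,w_a)$ satisfies
$$\lim_{n\to\infty}\ \sup_{w_1,\dots,w_k\in W}\bigl|E[e^{ig}]-e^{-E[g^2]/2}\bigr|=0 .$$

Assumption (A2) is a pointwise normality condition of the kind used in [10]. It says nothing about the shape of the posterior. It holds exactly if $X$ is centered Gaussian and $r$, $r_0$ are linear in $x$. This covers deep linear networks and sparse, low-rank or discrete priors. The next lemma covers nonlinear models.

**Lemma 1.** *Let $X$ be standard normal. Suppose that $r_0$ and all $r(\cdot,w)$ are $C^2$ with mean zero, that their gradients are uniformly bounded, and that their Hessians tend to zero uniformly in operator norm. Then (A1) and (A2) hold.*

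*These hypotheses are satisfied by networks $a\cdot\psi(B_D\psi(\cdots\psi(B_1x)))$ of fixed depth, where $\psi\in C^2$ is odd with $\psi',\psi''$ bounded, $|a|$ and the operator norms of the $B_l$ are bounded, and*
$$\max_j|a_j|\prod_{l\ge2}\max(1,\|B_l\|_1)\to0$$
*uniformly. Here $\|\cdot\|_1$ is the largest absolute column sum.*

For the results on the ordinary posterior we exclude first-order phase transitions. Define the convex function
$$\Psi_n(b)=\frac1nE\log\int\exp\Bigl(-\frac{b_1}2\sum_if(X_i,w)^2+b_2\sum_iS_if(X_i,w)-b_3nK(w)\Bigr)\varphi(dw)$$
for $b_1>0$. The posterior corresponds to $b=(\beta,\beta\sigma,0)$. At this point, for the $j$-th coordinate vector $\mathbf 1_j$, consider the condition
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\Psi_n(b+\delta\mathbf 1_j)+\Psi_n(b-\delta\mathbf 1_j)-2\Psi_n(b)}{\delta}=0 .$$
We say that **(B1)** holds if this is true for $j=1,2$, and that **(B2)** holds if it is true for $j=3$. If $\Psi_n$ converges, these conditions say that the limit has partial derivatives at $b$.

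**Lemma 2.** *Assume (A1). Every sequence of sample sizes has a subsequence along which (B1) holds for almost every $(\beta,\sigma)$. Along it, (B1) and (B2) hold for the prior proportional to $e^{-nuK}\varphi$, for almost every $(\beta,\sigma,u)$.*

The equation of states involves the empirical and true squared distances
$$\Delta(w,w')=\frac1{2n}\sum_{i=1}^n(r(X_i,w)-r(X_i,w'))^2,\qquad \Theta(w,w')=\frac12E_X[(r(X,w)-r(X,w'))^2].$$
For independent posterior draws $w,w'$,
$$V/n=E_wE_{w'}[\Delta],\qquad 2T=E_w[L_n]-V/n,\qquad 2G=E_w[L]-E_wE_{w'}[\Theta].\tag{3}$$
Thus $V/n$ is the mean of $\Delta$. We need its whole distribution, which we measure as follows.

**Definition 2.1.** Put $s=n^{3/4}$. Let $y(w)\in\mathbb R^n$ be $n^{-1/2}$ times the vector of the values $r(X_i,w)$, each clipped to $[-n^{1/16},n^{1/16}]$. Let $\theta_0,\theta_1,\dots$ be uniform on $[1,2]$. For $p\ge1$, let $h_p$ be a continuous centered Gaussian field on $\mathbb R^n$ with covariance $e^{-p|y-y'|^2/2}$. All of these are independent of each other and of the sample. Set
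$$A_0(w)=-\frac snH(w),\qquad A_p(w)=2^{-p}\sqrt s\,h_p(y(w))\quad(p\ge1).$$
The *randomized posterior* is proportional to $\exp(-\beta H+\sum_{p\ge0}\theta_pA_p)\,\varphi(dw)$. Its expectation is $\tilde E_w$ and its generalization error is $\tilde G$. With $E_h$ the average over the fields only, define
$$\chi(t)=E_h\tilde E_w\tilde E_{w'}[\min(\Delta(w,w'),t)],\qquad \Gamma(t)=\int_0^t\frac{du}{(1-\beta\chi(u))^2}.$$
We put $\Gamma=0$ if $\beta\chi(\infty)\ge1$.

The functions $\chi$ and $\Gamma$ are computed from one sample, without knowing $r_0$, $\sigma$ or the law of $X$. The randomization has order $n^{3/4}$, whereas $H$ has order $n$.

**Theorem 1.** *Assume (A1) and (A2). There is $c>0$ such that $1-\beta\chi(\infty)\ge c$ with probability tending to one. If $w,w'$ are independent draws from the randomized posterior, then, in probability,*
$$L(w)-\Gamma(L_n(w))\to0,\qquad \Theta(w,w')-\Gamma(\Delta(w,w'))\to0,$$
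$$2\tilde G-\tilde E_w[\Gamma(L_n)]+\tilde E_w\tilde E_{w'}[\Gamma(\Delta)]\to0 .$$

The same function therefore converts empirical losses into true losses and empirical distances into true distances, for every prior and every temperature. The remaining theorems concern the ordinary posterior.

**Theorem 2.** *Assume (A1), (A2), (B1) and (B2). Then $\chi(\infty)-E[V]/n\to0$ in probability, and*
$$E[G]=\frac12\Bigl\{\Gamma\Bigl(2T+\frac Vn\Bigr)-\frac{\chi(\infty)}{1-\beta\chi(\infty)}\Bigr\}+o_P(1).\tag{4}$$

**Theorem 3.** *Assume (A1), (A2) and (B1). Then $\liminf(1-\beta E[V]/n)>0$ and*
$$E[G]\le\frac{E[T]}{(1-\beta E[V]/n)^2}+o(1).\tag{5}$$
*The two sides differ by $o(1)$ if and only if the posterior is replica symmetric, in the sense that*
$$E\bigl[E_wE_{w'}|\Delta(w,w')-E[V]/n|\bigr]\to0 .$$
*In that case $G-T/(1-\beta V/n)^2\to0$ in probability.*

**Theorem 4.** *There are $\beta$, $\sigma$, a sequence of sample sizes, and two regression problems satisfying (A1), (A2), (B1) and (B2) along it, for which $(E[T],E[V]/n)$ has the same limit but $E[G]$ has different limits.*

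When $\Delta$ is concentrated, (4) reduces to (2), and when $V/n$ is also small, its first-order term is (1). Theorem 4 shows that the dependence on the distribution of $\Delta$ cannot be removed. Our remainder is $o(1)$, so the precision $o(1/n)$ of [15] in fixed dimension is a separate statement.

The proofs are in Section 6. The randomization adapts the perturbation method for the Ghirlanda–Guerra identities [8, 13], and we use Panchenko's ultrametricity theorem [12]. The form of $\Gamma$ is suggested by the formal inversion rule for hierarchical matrices of Mézard and Parisi [9].

## 3 Preparation of Proof

Fix $\theta\in[0,3]^{\mathbb N}$; the choice $\theta=0$ gives the ordinary posterior. Let $Z$ be the normalizing constant and put $\beta_n=\beta+\theta_0s/n$. The bracket $\langle\cdot\rangle$ averages over independent draws $w_1,w_2,\dots$, called replicas, and $E$ averages over the sample and $h$. Constants $C$ do not depend on $n$, $\theta$ or the prior.

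Put $e_i(w)=Y_i-r(X_i,w)$, and let $e(w)$ be the residual at a fresh observation. Define
$$Q_{ab}=E_{X,Y}[e(w_a)e(w_b)],\qquad R_{ab}=\frac1n\sum_ie_i(w_a)e_i(w_b).$$
Then $\Delta_{ab}=\Delta(w_a,w_b)=(R_{aa}+R_{bb})/2-R_{ab}$, and $\Theta_{ab}$ is obtained from $Q$ in the same way. Also $2G=\langle Q_{12}\rangle$ and $2T=\langle R_{12}\rangle$ when $\theta=0$. By (A1), $Q$ is bounded.

When a test function $F$ depends on the first $k$ replicas, we write
$${\sum_c}^*\Phi_c=\sum_{c=1}^k\Phi_c-k\,\Phi_{k+1}.$$
Let $C_{ab}=\exp(-|y(w_a)-y(w_b)|^2/2)$. For bounded $F$ depending on the sample and $k$ replicas, $a\le k$ and $p\ge1$, Gaussian integration by parts gives
$$E_h\langle FA_p(w_a)\rangle=\theta_p4^{-p}s\,E_h\Bigl\langle F{\sum_c}^*C_{ac}^p\Bigr\rangle.\tag{6}$$

Let $\langle\cdot\rangle^\circ$ and $Z^\circ$ be obtained by replacing the last coordinate of $y(w)$ with zero. Let $\mu$ be the probability measure obtained by also deleting the last term of $H$, and let $Z^-$ be its normalizing constant. Then $\mu$ is independent of $(X_n,Y_n)$, and $\langle\cdot\rangle^\circ$ has density $\omega/z$ with respect to $\mu$, where
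$$\omega(w)=e^{-\beta_ne_n(w)^2/2},\qquad z=\mu(\omega)=Z^\circ/Z^- .$$
Jensen's inequality gives
$$0\le-\log z\le\beta_n\,\mu(e_n^2)/2.\tag{7}$$

**Lemma 3.** *Put $\epsilon=n^{-1/8}$. If $F\ge0$ depends on the sample and $k$ replicas, then*
$$e^{-C_k\epsilon}E_h\langle F\rangle^\circ\le E_h\langle F\rangle\le e^{C_k\epsilon}E_h\langle F\rangle^\circ .$$
*Moreover, $E\langle e_i^4\rangle$, $E\langle e_n^4\rangle^\circ$ and $E\langle r(X_i,w)^4\rangle$ are bounded, and $\mathrm{Var}(\log Z)\le Cn$.*

*Proof.* Changing the last coordinate changes the covariance of $\sum_{p\ge1}\theta_pA_p$ by at most $Cs\,n^{1/8}/n=C\epsilon$. Interpolate between independent versions of the two fields with weights $\sqrt t$ and $\sqrt{1-t}$. By Gaussian integration by parts, the derivative of $E_h\langle F\rangle_t$ is a linear combination of terms $E_h\langle F\times\text{covariance difference}\rangle_t$, with coefficients depending only on $k$. Its absolute value is thus at most $C_k\epsilon E_h\langle F\rangle_t$. This proves the first assertion for bounded $F$, and monotone convergence extends it. The same interpolation gives $|E_h\log Z-E_h\log Z^\circ|\le C\epsilon$.

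Since $\omega$ decreases in $e_n^2$, Chebyshev's association inequality gives $\langle e_n^4\rangle^\circ\le\mu(e_n^4)$. The right side has bounded expectation, by independence and (A1). The other moment bounds follow from the first assertion, symmetry among the observations, and $r(X_i,w)=Y_i-e_i(w)$.

By (7), $E_h\log Z-E_h\log Z^-$ is bounded in $L^2$. Since $Z^-$ does not involve the last observation, the Efron–Stein inequality gives $\mathrm{Var}(E_h\log Z)\le Cn$. Given the sample, the Gaussian Poincaré inequality bounds the variance of $\log Z$ by the pointwise variance of the field, which is at most $3s$. ∎

**Lemma 4.** *Let $\pi$ be a random probability measure and $A$ a random function with $E\pi(|A|)<\infty$. Let $\delta>0$, and suppose that $\Lambda_\pm=\log\pi(e^{\pm\delta A})$ have variances at most $Cn$. Put $m=E\pi(A)$. Then every random probability measure $\nu$ satisfies*
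$$\delta\,E\nu(|A-m|)\le E[\Lambda_++\Lambda_-]+C\sqrt n+E\,\mathrm{KL}(\nu\,\|\,\pi).$$

*Proof.* By Jensen's inequality, both $\Lambda_\pm\mp\delta m$ have nonnegative means. Hence the expectation of their maximum is at most $E[\Lambda_++\Lambda_-]+C\sqrt n$. The entropy inequality gives
$$\delta\,\nu(|A-m|)\le \mathrm{KL}(\nu\|\pi)+\log\pi(e^{\delta|A-m|})\le \mathrm{KL}(\nu\|\pi)+\log2+\max_\pm(\Lambda_\pm\mp\delta m).$$
Take expectations. ∎

**Lemma 5.** *For every $p\ge0$, the average of $\eta_{n,p}(\theta)=s^{-1}E\langle|A_p-E\langle A_p\rangle|\rangle$ over $\theta\in[1,2]^{\mathbb N}$ tends to zero.*

*Proof.* Regard $E\log Z$ as a function of $\theta_p\in[0,3]$. Its derivative $E\langle A_p\rangle$ has absolute value at most $Cs$, by Lemma 3 for $p=0$ and by (6) for $p\ge1$. Hence its second difference with step $\delta\le1$ has integral at most $Cs\delta^2$ over $[1,2]$. Lemma 4, with $\nu=\pi$ the randomized posterior, bounds the average of $\eta_{n,p}$ by $C\delta+C\sqrt n/(s\delta)$. Take $\delta=n^{-1/8}$. ∎

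We call $\theta\in[1,2]^{\mathbb N}$ *good* along a subsequence if $\eta_{n,p}(\theta)\to0$ for all $p$. By Lemma 5, every subsequence has a further subsequence along which almost every $\theta$ is good. By dominated convergence, it suffices to prove Theorems 1 and 2 for a fixed good $\theta$.

## 4 Cavity Identity

By Lemma 3, the entries of $R$ are bounded in $L^2$ under $E\langle\cdot\rangle$. Thus every subsequence has a further subsequence along which $(Q_{ab},R_{ab})_{a,b\ge1}$ converges in law. Expectations of continuous functions of finitely many entries with at most linear growth converge as well. We call the limit a *limit array* and denote it by the same letters. Its law is invariant under finite permutations of the replicas, and $Q$ and $R$ are positive semidefinite.

**Definition 4.1.** Let $\mathcal F_k$ be generated by the entries of a limit array with indices at most $k$. We write $\Phi\simeq\Phi'$ if $E[F\Phi]=E[F\Phi']$ for every $k$ at least as large as the free indices and every bounded $\mathcal F_k$-measurable $F$. The sums $\sum^*$ are taken with that $k$.

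We use three rules.

1. For $\mathcal F_k$-measurable $F$, the value of $E[F\sum_c^*\Phi_c]$ is unchanged if the sum is taken with $k+1$ in place of $k$. This follows from exchangeability.
2. A relation $\simeq$ may be multiplied by a bounded function of entries with free indices, and then summed by $\sum^*$ over a free index. For the term in which that index is $k+1$, apply the relation with $k+1$ replicas.
3. Two sums $\sum^*$ commute. In either order, the double sum of $\Phi_{cl}$ has the same expectation against $F$ as
$$\sum_{c,l\le k}\Phi_{cl}-k\sum_{c\le k}(\Phi_{c,k+1}+\Phi_{k+1,c})-k\,\Phi_{k+1,k+1}+k(k+1)\Phi_{k+1,k+2}.$$

The next lemma connects the observable array $R$ with the unobservable array $Q$. It is the only place where (A2) is used.

**Lemma 6.** *For every fixed $\theta\in[0,3]^{\mathbb N}$, every limit array satisfies, for all $a,b$,*
$$Q_{ab}-R_{ab}\simeq\beta{\sum_c}^*Q_{ac}R_{cb}.\tag{8}$$

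*Proof.* It suffices to take a bounded Lipschitz function $F$ of the entries with indices at most $k$. Write $e^c=e_n(w_c)$, and put
$$B=e^ae^b-Q_{ab}+\beta_n\sum_{c\le k}Q_{ac}e^ce^b,\qquad B'=\beta_nQ_{a,k+1}e^{k+1}e^b .$$
By symmetry among the observations and $\beta_n\to\beta$, we must show that $E\langle F(B-kB')\rangle\to0$.

Let $F^-$ be $F$ with the $n$-th term deleted from each entry of $R$. Then $|F-F^-|\le Cn^{-1}\sum_{c\le k}(e^c)^2$. By Lemma 3, it is enough to prove $E\langle F^-(B-kB')\rangle^\circ\to0$.

For $g\in C^1[0,1]$ define
$$I_n(g)=E\bigl\langle F^-\{z^kg(z)B+z^{k+1}g'(z)B'\}\bigr\rangle^\circ .$$
For $g(z)=z^j$, introducing $j$ further replicas gives
$$I_n(g)=E\int F^-\Bigl(e^ae^b-Q_{ab}+\beta_n\sum_{c\le k+j}Q_{ac}e^ce^b\Bigr)\prod_{c\le k+j}\omega(w_c)\,d\mu^{\otimes(k+j)}.$$
Neither $F^-$ nor $\mu$ depends on the last observation, so we integrate over that observation first, with the $w_c$ fixed. If $(e^c)$ were centered Gaussian with covariance $Q$, the result would be zero by integration by parts.

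In general the result tends to zero uniformly in the $w_c$. Indeed, take any sequence of tuples, and pass to a subsequence along which the matrices $Q$ converge. By (A2) and Lévy's theorem, $(e^c)$ converges in law to the corresponding Gaussian vector. The factor multiplying $F^-$, as a function of $(e^c)$, converges uniformly to a bounded continuous function whose Gaussian expectation is zero.

Hence $I_n(g)\to0$ for polynomials. Since $|I_n(g)|\le C\|g\|_{C^1}$, the same holds for all $g\in C^1[0,1]$.

Choose a smooth $\phi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, and take $g(z)=z^{-k}\phi(z/\delta)$. The functions $z^kg$ and $z^{k+1}g'$ are bounded uniformly in $\delta$, and they equal $1$ and $-k$ for $z\ge\delta$. By the Cauchy–Schwarz inequality, Lemma 3 and (7),
$$|I_n(g)-E\langle F^-(B-kB')\rangle^\circ|\le C\Pr(z<\delta)^{1/2}\le\frac{C}{\sqrt{\log(1/\delta)}} .$$
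Let $n\to\infty$ and then $\delta\to0$. ∎

## 5 Limit Distribution

For a limit array, let $\zeta$ be the law of $\Delta_{12}$, and put
$$v=E[\Delta_{12}],\qquad\chi_*(t)=\int\min(u,t)\,\zeta(du).$$

We use the following published result, which combines the Dovbysh–Sudakov representation [7] with Theorem 1 of [12].

**Panchenko's theorem.** *Let $(O_{ab})$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations. Suppose that for every $k\ge2$ the conditional law of $O_{1,k+1}$ given $(O_{ab})_{a,b\le k}$ is $k^{-1}(\mathrm{Law}(O_{12})+\sum_{c=2}^k\delta_{O_{1c}})$. Then $O_{12}\ge\min(O_{13},O_{23})$ almost surely.*

**Lemma 7.** *Let $\theta$ be good. In a limit array, $R_{aa}$ is a constant $\rho$, and for bounded measurable $g$,*
$${\sum_c}^*g(\Delta_{ac})\simeq g(0)-\int g\,d\zeta.\tag{9}$$
*Almost surely, $\Delta_{ab}\le\max(\Delta_{ac},\Delta_{cb})$ and $\Delta_{ab}\le\rho$. Along the subsequence defining the array, $\chi\to\chi_*$ uniformly on $[0,\infty]$ in probability.*

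*Proof.* Since $A_0(w_1)=-sR_{11}/2$, the first assertion follows from $\eta_{n,0}\to0$. For $p\ge1$, (6) and $\eta_{n,p}\to0$ give
$$E\Bigl\langle F{\sum_c}^*C_{ac}^p\Bigr\rangle-E\langle F\rangle\,E\langle1-C_{12}^p\rangle\to0,\tag{10}$$
uniformly over functions $|F|\le1$ of the sample and $k$ replicas. By the fourth moment bound, clipping is negligible: $E\langle|C_{12}-e^{-\Delta_{12}}|\rangle\to0$. Thus (9) holds for $g(t)=e^{-pt}$, $p\ge0$. These functions determine finite signed measures on $[0,\infty)$, so (9) holds in general.

Equation (9) says that the conditional law of $\Delta_{a,k+1}$ given $\mathcal F_k$ is
$$\frac1k\Bigl(\zeta+\sum_{c\le k,\ c\ne a}\delta_{\Delta_{ac}}\Bigr).\tag{11}$$
In particular, $g$ in (9) may also depend on an $\mathcal F_k$-measurable parameter. The array $e^{-\Delta_{ab}}$ is a limit of Gaussian kernels, hence positive semidefinite. Panchenko's theorem gives the ultrametric inequality.

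Suppose that $\alpha=\zeta((\rho',\infty))>0$ for some $\rho'>\rho$. Let $\mathcal E_k$ be the event that $\Delta_{ab}>\rho'$ for all distinct $a,b\le k$. By (11) and a union bound, $\Pr(\mathcal E_{k+1})\ge\alpha\Pr(\mathcal E_k)$, so every $\mathcal E_k$ has positive probability. On $\mathcal E_k$,
$$0\le\sum_{a,b\le k}R_{ab}\le k\rho-k(k-1)(\rho'-\rho),$$
which is false for large $k$. Hence $\Delta_{ab}\le\rho$. This is Talagrand's positivity principle; see [13].

Finally, take $k=1$ in (10) and let $F$ depend on the sample only. It follows that $E_h\langle e^{-p\Delta_{12}}\rangle\to\int e^{-pu}\zeta(du)$ in probability. Approximating $\min(u,t)$ uniformly by polynomials in $e^{-u}$ gives $\chi(t)\to\chi_*(t)$ for each finite $t$. The convergence is uniform because $\chi$ is 1-Lipschitz and $0\le\chi(\infty)-\chi(t)\le E_h\langle\Delta_{12}^2\rangle/t$. ∎

For the ordinary posterior, the observation noise supplies the case $g(t)=t$ of (9). Put
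$$U(w)=\frac1n\sum_if(X_i,w)^2,\qquad N(w)=\frac1n\sum_iS_if(X_i,w),$$
so that $L_n=\sigma^2n^{-1}\sum_iS_i^2-2\sigma N+U$. For any $\theta$, the posterior depends on $(S_i)$ only through the factor $e^{n\beta_n\sigma N}$. If $F$ is a bounded function of $(Q_{ab},\Delta_{ab})_{a,b\le k}$, integration by parts in the $S_i$ therefore gives
$$E\langle FN(w_a)\rangle=\beta_n\sigma E\Bigl\langle F{\sum_c}^*\Bigl(\frac{U(w_a)+U(w_c)}2-\Delta_{ac}\Bigr)\Bigr\rangle.\tag{12}$$
For $F=1$ this is the identity of Lemma 4 in [15]:
$$E\langle N\rangle=\beta_n\sigma E\langle\Delta_{12}\rangle.\tag{13}$$

**Lemma 8.** *Let $\langle\cdot\rangle_0$ denote the ordinary posterior. Under (B1), for every fixed $\theta\in[0,3]^{\mathbb N}$,*
$$E\langle|U-E\langle U\rangle_0|\rangle\to0,\qquad E\langle|N-E\langle N\rangle_0|\rangle\to0 .$$
*Under (B2) the same holds for $K$.*

*Proof.* Let $\pi$ and $\nu$ be the ordinary and randomized posteriors, and put $\bar A=\sum_p\theta_pA_p$. By Jensen's inequality, (6) and Lemma 3,
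$$E\,\mathrm{KL}(\nu\|\pi)\le E[\nu(\bar A)-\pi(\bar A)]\le Cs=o(n).$$
Up to a deterministic constant, the logarithm in $\Psi_n(b)$ equals $\log Z+b_2^2\sum_iS_i^2/(2b_1)$. Here $Z$ belongs to the ordinary posterior with inverse temperature $b_1$, noise level $b_2/b_1$ and prior proportional to $e^{-b_3nK}\varphi$. By Lemma 3, the logarithm has variance $O(n)$ near $(\beta,\beta\sigma,0)$.

Apply Lemma 4 with $A=nU/2$, $nN$ or $nK$. Then $E[\Lambda_++\Lambda_-]$ is $n$ times the corresponding second difference of $\Psi_n$. Divide by $n\delta$, let $n\to\infty$, and then let $\delta\to0$. ∎

**Lemma 9.** *Suppose that $\theta$ is good, or that $\theta=0$ and (B1) holds. In a limit array, $R_{aa}$ is a constant $\rho$, and*
$${\sum_c}^*R_{ac}\simeq v,\tag{14}$$
$$1-\beta v=\frac1{1+\beta E[\Theta_{12}]},\qquad E[\Theta_{12}]=\frac v{1-\beta v}.\tag{15}$$
*In particular, $1-\beta v$ is at least a positive constant depending only on $\beta$ and the bound in (A1).*

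*Proof.* For good $\theta$, (14) follows from Lemma 7. For $\theta=0$, Lemma 8 shows that $R_{aa}$ is constant, so $\mathcal F_k$ is generated by entries of $Q$ and $\Delta$. It also lets us replace $U$ and $N$ in (12) by their means. Since $\sum^*$ annihilates constants, (12) and (13) give $\sum_c^*\Delta_{ac}\simeq-v$, which is (14).

All entries of the limit array are now bounded. Apply $\sum_b^*$ to (8), interchange the sums, and use (14). We obtain $(1-\beta v)\sum_b^*Q_{ab}\simeq v$. With $k=1$ and $F=1$, this reads $(1-\beta v)E[\Theta_{12}]=v$, which gives (15). ∎

## 6 Proof of Main Theorems

### 6.1 Proof of Lemmas 1 and 2

Lemma 1 is proved in the Appendix.

For Lemma 2, completing the square bounds $\Psi_n$ from above and Jensen's inequality bounds it from below, locally in $b$ and uniformly in $n$. Hence a subsequence converges to a finite convex function. This function is differentiable almost everywhere, and so is its restriction to $b_3=0$. Tilting the prior by $e^{-nuK}$ translates $b_3$ by $u$ and adds a constant. ∎

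### 6.2 Proof of Theorem 1

Fix a good $\theta$ and a limit array. By Lemma 9, the function $\Gamma_*(t)=\int_0^t(1-\beta\chi_*(u))^{-2}du$ is well defined and Lipschitz. Put
$$P_{ab}=\Gamma_*(\rho)-\Gamma_*(\Delta_{ab}).$$
We show that $Q=P$. The first step is the identity
$$P_{cb}-R_{cb}\simeq\beta{\sum_l}^*R_{cl}P_{lb}.\tag{16}$$

Write $t=\Delta_{cb}$, $x=\Delta_{cl}$ and $x'=\Delta_{lb}$. By ultrametricity, either $x=x'\ge t$, or $x<t=x'$, or $x'<t=x$. In each case
$$x\Gamma_*(x')=x\Gamma_*(x\vee t)+t\{\Gamma_*(x'\wedge t)-\Gamma_*(t)\}.$$
Thus, for given $t$, the product $R_{cl}P_{lb}=(\rho-x)(\Gamma_*(\rho)-\Gamma_*(x'))$ is a function of $x$ plus a function of $x'$. Apply (9) to each. With
$$\Omega(t)=\int\{u\Gamma_*(u\vee t)+t\Gamma_*(u\wedge t)\}\,\zeta(du),$$
the result is
$${\sum_l}^*R_{cl}P_{lb}\simeq v\Gamma_*(\rho)+\rho\int\Gamma_*\,d\zeta-\Omega(t)=\Omega(\rho)-\Omega(t).$$
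The last equality holds because $\zeta$ is supported in $[0,\rho]$.

Since $\chi_*'(u)=\zeta((u,\infty))$ almost everywhere,
$$\int\Gamma_*(u\wedge t)\,\zeta(du)=\int_0^t\Gamma_*'\chi_*'\,du=\frac{\chi_*(t)}{1-\beta\chi_*(t)} .$$
The function $\Omega$ is Lipschitz on $[0,\rho]$. Differentiating it at points that are not atoms of $\zeta$ gives
$$\beta\Omega'(t)=\frac{\beta\chi_*(t)}{(1-\beta\chi_*(t))^2}+\frac{\beta\chi_*(t)}{1-\beta\chi_*(t)}=\Gamma_*'(t)-1 .$$
Therefore $\beta(\Omega(\rho)-\Omega(t))=\Gamma_*(\rho)-\Gamma_*(t)-(\rho-t)$, which proves (16).

Now evaluate $\beta\sum_c^*\sum_l^*Q_{ac}R_{cl}P_{lb}$ in two ways. Summing first over $c$ by (8), or first over $l$ by (16), we find
$${\sum_l}^*(Q_{al}-R_{al})P_{lb}\simeq{\sum_c}^*Q_{ac}(P_{cb}-R_{cb}).$$
Hence $\sum_l^*R_{al}P_{lb}\simeq\sum_c^*Q_{ac}R_{cb}$. By (16) and (8) again, $P_{ab}\simeq Q_{ab}$. Both sides are $\mathcal F_k$-measurable, so they are equal almost surely. In particular,
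$$Q_{11}=\Gamma_*(\rho),\qquad\Theta_{12}=\Gamma_*(\Delta_{12}).\tag{17}$$

Along the subsequence defining the array, it follows that
$$E\bigl\langle|Q_{11}-\Gamma_*(R_{11})|+|\Theta_{12}-\Gamma_*(\Delta_{12})|\bigr\rangle\to0 .$$
By Lemmas 7 and 9, $1-\beta\chi(\infty)$ is bounded below with probability tending to one, and $\sup_t|\Gamma'(t)-\Gamma_*'(t)|\to0$ in probability. Together with (3) for the randomized posterior, this proves all the assertions along that subsequence. Every subsequence contains such a subsequence, so the theorem follows. ∎

### 6.3 Proof of Theorem 2

Fix a good $\theta$, and pass to a subsequence along which both the ordinary and the randomized arrays converge. By Lemma 8, the two limits have the same constant $R_{11}=\rho$ and the same constant $Q_{11}$, since $L=\sigma^2+2K$. By Lemma 8 and (13), they also have the same $v$.

Apply (17) to the randomized array, and (3) and (15) to the ordinary one. We obtain
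$$2E[G]\to\Gamma_*(\rho)-\frac v{1-\beta v}.$$
In probability, $2T+V/n=\langle R_{11}\rangle_0\to\rho$, $\chi(\infty)\to v$, and $\Gamma\to\Gamma_*$ locally uniformly. Also $E[V]/n\to v$. This proves both assertions. ∎

### 6.4 Proof of Theorem 3

Take a limit array with $\theta=0$. Put $\bar Q=E[Q_{12}]$, $\bar R=E[R_{12}]=\rho-v$ and $\kappa=\mathrm{Cov}(Q_{12},R_{12})$. The limits of $2E[G]$, $2E[T]$ and $E[V]/n$ are $\bar Q$, $\bar R$ and $v$.

Equation (8) with $a=b=k=1$ and $F=1$ gives
$$E[Q_{11}]-\rho=\beta(\rho E[Q_{11}]-\bar Q\bar R-\kappa).$$
By (15), $E[Q_{11}]=\bar Q+v/(1-\beta v)$. Substitution yields
$$\frac{\bar R}{(1-\beta v)^2}-\bar Q=\frac{\beta\kappa}{1-\beta v}.\tag{18}$$

**The inequality.** Apply (14) with $F=Q_{12}$, first for $(a,k)=(1,2)$ and then for $(a,k)=(3,3)$. This gives
$$E[Q_{12}R_{13}]=\bar Q\bar R+\kappa/2,\qquad E[Q_{12}R_{34}]=\bar Q\bar R+\kappa/3 .$$
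For finite $n$, $Q$ and $R$ are the Gram arrays of $e(w)\in L^2$ and $\hat e(w)=n^{-1/2}(e_i(w))_i\in\mathbb R^n$. Let $\xi=\langle e\otimes\hat e\rangle-\langle e\rangle\otimes\langle\hat e\rangle$. Then
$$E|\xi|^2=E\langle Q_{12}(R_{12}-2R_{13}+R_{34})\rangle\to\kappa/3 .$$
Hence $\kappa\ge0$, and (18) proves (5).

**The case of equality.** If $\Delta_{12}$ is constant, then $\kappa=0$. Conversely, suppose $\kappa=0$. Let $F$ be a bounded continuous function of the entries with indices at most $2$, and let $b\in\{1,2\}$. By the Cauchy–Schwarz inequality,
$$E[FQ_{13}(R_{b3}-R_{b4})]=\lim E\langle F\,(e(w_1)\otimes\hat e(w_b))\cdot\xi\rangle=0 .$$
Combining this with (14) for $k=3$ and the test function $FQ_{13}$, we get
$$2E[FQ_{13}R_{b3}]=E[FQ_{13}(\rho+R_{12}-v)].$$
The right side does not depend on $b$. Now take (8) with $k=2$ and $a=1$, and subtract the case $b=2$ from the case $b=1$. The terms containing the third replica cancel. Since $F$ is arbitrary,
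$$(Q_{11}-Q_{12})(1-\beta\Delta_{12})=\Delta_{12}\quad\text{almost surely}.$$
This forces $\beta\Delta_{12}\ne1$. Exchanging the two replicas gives $Q_{11}=Q_{22}$, so $Q_{11}-Q_{12}=\Theta_{12}\ge0$. Therefore $\beta\Delta_{12}<1$, and $\Theta_{12}=\Delta_{12}/(1-\beta\Delta_{12})$ is a strictly increasing function of $\Delta_{12}$.

Equation (14) with $k=1$ and $F=Q_{11}$ gives $\mathrm{Cov}(Q_{11},\Delta_{12})=0$. Hence $\mathrm{Cov}(\Theta_{12},\Delta_{12})=\kappa=0$, which forces $\Delta_{12}=v$ almost surely. Applying this equivalence to all limit arrays proves the criterion.

When $\Delta_{12}=v$, (8) with $a=b=k=1$ becomes
$$(1-\beta v)Q_{11}=\rho+\frac{\beta v\bar R}{1-\beta v}\quad\text{almost surely}.$$
Thus $Q_{12}$, $R_{12}$ and $\Delta_{12}$ are all constant. So $2G$, $2T$ and $V/n$ converge in probability to $\bar Q$, $\bar R$ and $v$, and (18) gives the last assertion. ∎

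### 6.5 Proof of Theorem 4

Let $X=(x_0,\dots,x_m)$ be standard normal, let $\varphi$ be uniform on $W=\{1,\dots,m\}$, and put $r(x,w)=\tau x_w$ and $r_0(x)=\tau_0x_0$. Assumptions (A1) and (A2) hold, and (B2) holds because $K$ is constant.

**The first problem.** Take $\tau=1$, $\tau_0=0$ and $m=\lceil e^n\rceil$. By Lemma 2, choose a subsequence and $\beta\ge30$, $\sigma\in[1,2]$ for which (B1) holds. Pass to a limit array with $\theta=0$. We claim that $\kappa>0$.

Otherwise, by Section 6.4, $\Theta_{12}$ is constant. It takes only the values $0$ and $1$, and $Q_{11}=\sigma^2+1$. By (15) and (18), the two values give respectively
$$\rho=\sigma^2+1\qquad\text{or}\qquad\rho=\frac1{1+\beta}+\frac{\sigma^2}{(1+\beta)^2}<e^{-3}.\tag{19}$$

For $0<c<1$, Chernoff's bound gives $\Pr(L_n(w)\le c)\le(ce^{1-c})^{n/2}$. A union bound with $c=e^{-3}$ shows that $\rho\ge e^{-3}$.

On the other hand, $m2^{-n}\to\infty$. So with probability tending to one there is a $w$ for which $r(X_i,w)$ has the sign of $S_i$ for every $i$. Let $w_*$ be the first such index. Signs and absolute values are independent, so $L_n(w_*)\to\sigma^2+1-4\sigma/\pi$ in probability. The posterior entropy is at most $\log m$, which gives $\beta\langle H\rangle\le\beta H(w_*)+\log m$. Hence
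$$\rho\le\sigma^2+1-\frac{4\sigma}\pi+\frac2\beta<\sigma^2+1 .$$
Both alternatives in (19) are excluded. Thus $\kappa>0$, and $\sigma^2\le\bar Q<\bar R/(1-\beta v)^2$.

**The second problem.** Keep $\beta$, $\sigma$ and these numbers $v$, $\bar R$. Take
$$\tau^2=\frac v{1-\beta v},\qquad\tau_0^2=\frac{\bar R}{(1-\beta v)^2}-\sigma^2 .$$
Fix $n$ and let $m\to\infty$. By the law of large numbers, the first two posterior moments of $(r(X_i,w))_i$ converge to those of the normal law with mean $\beta v\,(Y_i)_i$ and covariance $vI$. The largest posterior weight tends to zero. Lemma 3 gives uniform integrability, so
$$2E[T]\to\bar R,\qquad E[V]/n\to v,\qquad 2E[G]\to\sigma^2+\tau_0^2>\bar Q .$$
Likewise $\Psi_n(b)$ converges to the value for the prior $N(0,\tau^2I)$ on fitted vectors. That value is smooth in $b$ and does not depend on $n$.

Let $m=m_n$ grow so fast that these limits persist as $n\to\infty$, including that of $\Psi_n(b)$ for all rational $b$. By convexity $\Psi_n$ then converges everywhere, so (B1) holds. The two problems have the required properties. ∎

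## 7 Conclusion

For models with asymptotically Gaussian outputs, a universal relation between generalization and training errors persists when the model overfits by an amount of order one. It involves the distribution of distances between posterior draws, of which Watanabe's $V/n$ is the mean. Away from first-order transitions, replacing that distribution by its mean gives generalized cross-validation, which can only overestimate the expected generalization error. We have treated one centered output, and we have not studied rates of convergence or the cost of posterior sampling.

## Appendix

We prove Lemma 1 by Chatterjee's second order Poincaré argument [5].

Gaussian concentration for Lipschitz functions gives (A1). Let $g(x)=\sum_at_af(x,w_a)$. Then $E[g]=0$, $|\nabla g|\le C$ and $\|\nabla^2g\|\le\delta_n$, where $\delta_n\to0$ does not depend on the $w_a$. With $X'$ standard normal, put
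$$\gamma(x)=\int_0^1\nabla g(x)\cdot E\bigl[\nabla g(tx+\sqrt{1-t^2}X')\bigr]dt .$$
The Gaussian covariance identity gives $E[g\,\phi(g)]=E[\gamma\,\phi'(g)]$ for smooth $\phi$ with bounded derivative. In particular, $E[\gamma]=E[g^2]$. Since $|\nabla\gamma|\le C\delta_n$, the Poincaré inequality gives $\mathrm{Var}(\gamma)\le C\delta_n^2$. Hence, for $0\le u\le1$,
$$\frac d{du}E[e^{iug}]=-uE[\gamma e^{iug}]=-uE[g^2]E[e^{iug}]+O(\delta_n).$$
Integrating gives $E[e^{ig}]=e^{-E[g^2]/2}+O(\delta_n)$, which is (A2).

For a network, write $z_1=B_1x$, $z_{l+1}=B_{l+1}\psi(z_l)$ and $r=a\cdot\psi(z_D)$. This function is odd, so its mean is zero. The Jacobians $J_l=\partial z_l/\partial x$ are bounded in operator norm, so $\nabla r$ is bounded. Define
$$p_D=a,\qquad p_l=B_{l+1}^{\mathsf T}\,\mathrm{diag}(\psi'(z_{l+1}))\,p_{l+1}.$$
The chain rule gives
$$\nabla^2r=\sum_{l=1}^DJ_l^{\mathsf T}\,\mathrm{diag}(\psi''(z_l))\,\mathrm{diag}(p_l)\,J_l .$$
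Since $\|p_l\|_\infty\le C\max_j|a_j|\prod_{i>l}\|B_i\|_1$, the Hessian tends to zero uniformly. ∎

## References

[1] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk, Optimal generalisation and learning transition in extensive-width shallow neural networks near interpolation, arXiv:2501.18530.

[2] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz, Performance of Bayesian linear regression in a model with mismatch, arXiv:2107.06936.

[3] P. C. Bellec, Out-of-sample error estimation for M-estimators with convex penalty, arXiv:2008.11840.

[4] F. Camilli, P. Contucci, F. Gerace and E. Mingione, Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281.

[5] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Related Fields* 143 (2009), 1–40.

[6] P. Craven and G. Wahba, Smoothing noisy data with spline functions, *Numer. Math.* 31 (1979), 377–403.

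[7] L. N. Dovbysh and V. N. Sudakov, Gram–de Finetti matrices, *Zap. Nauchn. Sem. LOMI* 119 (1982), 77–86.

[8] S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, *J. Phys. A* 31 (1998), 9149–9155.

[9] M. Mézard and G. Parisi, Replica field theory for random manifolds, *J. Physique I* 1 (1991), 809–836.

[10] A. Montanari and B. Saeed, Universality of empirical risk minimization, *Conference on Learning Theory*, 2022.

[11] M. Opper and O. Winther, Mean field approach to Bayes learning in feed-forward neural networks, *Phys. Rev. Lett.* 76 (1996), 1964–1967.

[12] D. Panchenko, The Parisi ultrametricity conjecture, *Ann. of Math.* 177 (2013), 383–393.

[13] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[14] M. Sáenz and P. Sur, Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out, arXiv:2601.00091.

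[15] S. Watanabe, A limit theorem in singular regression problem, arXiv preprint, January 2009.

[16] S. Watanabe, Equations of states in singular statistical estimation, *Neural Networks* 23 (2010), 20–34.
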